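\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\flo}{\ensuremath{\mathcal{FL}_0}\xspace}
\newcommand{\flbot}{\ensuremath{\mathcal{FL}_\bot}\xspace}
\newcommand{\flreg}{\ensuremath{\mathcal{FL}_{\mathit{reg}}}\xspace}
\newcommand{\flbotreg}{\ensuremath{\mathcal{FL}_{\bot\mathit{reg}}}\xspace}
\newcommand{\exptime}{\textnormal{\textsc{ExpTime}}\xspace}
\newcommand{\pspace}{\textnormal{\textsc{PSpace}}\xspace}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\poly}{\operatorname{poly}}
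\newcommand{\tr}[1]{\llbracket #1\rrbracket}
\newcommand{\op}[1]{{\langle_{#1}}\,}
\newcommand{\gc}{\widehat\theta}
\newcommand{\Cell}{\mathit{Cell}}
\newcommand{\Row}{\mathit{Row}}
\newcommand{\Hist}{\mathit{Hist}}
\newcommand{\Fault}{\mathit{Fault}}
\newcommand{\Same}{\mathit{Same}}
\newcommand{\Diff}{\mathit{Diff}}
\newcommand{\Bit}{\mathit{Bit}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Play}{\mathsf{Play}}
\newcommand{\Eve}{\mathsf{Eve}}
\newcommand{\Root}{\mathsf{Root}}

\title{Matching in \flbotreg with TBoxes Is 3-\exptime-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Description Logics, matching asks whether the variables of a concept pattern can be replaced so that the pattern becomes equivalent to a given concept. In \flo, the logic of conjunction and value restrictions, matching with general TBoxes is \exptime-complete. In \flreg, where value restrictions range over regular expressions, matching without TBoxes is in \pspace. In both cases it costs no more than subsumption.

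We show that this changes when regular expressions and TBoxes are combined. In \flreg and in its extension \flbotreg, matching with TBoxes is 3-\exptime-complete, two exponentials above subsumption. The lower bound needs only an \flo TBox and one occurrence of one variable. In addition, either the TBox or the matching problem can be fixed.

Matching is the first level of a hierarchy. Consider unification problems, written as systems of subsumptions, in which the dependencies between variables are acyclic and have depth at most $k$. For every fixed $k\geq1$, their solvability in \flreg and \flbotreg with TBoxes is $(2k+1)$-\exptime-complete.
\end{abstract}

\section{Introduction}

Description logics are used to write down the terminology of a domain and to reason about it. The basic question is subsumption: is one concept more specific than another, given a set of axioms called a TBox? Those who maintain a terminology also ask whether a concept has a certain form, with some parts left unspecified. This question is \emph{matching}. It was introduced to filter large concept descriptions~\cite{BM96,BKBM99}. Together with the more general problem of \emph{unification}, it has also been proposed as a means of detecting redundant concepts~\cite{BN01}.

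We consider logics built on value restrictions. The smallest, \flo, has conjunction, the top concept, and restrictions $\forall r.C$ for role names $r$. In \flreg, a regular expression over role names may take the place of $r$. Adding the bottom concept gives \flbot and \flbotreg. For instance, the \flreg matching problem
\[
\texttt{VeganDish}\ \equiv^?\ \texttt{Dish}\sqcap\forall\texttt{ingredient}^*.X
\]
asks whether, according to the TBox, a dish is vegan exactly when some property $X$ holds of it, of its ingredients, of their ingredients, and so on.

Henne, Morawska, and Parys~\cite{HMP26} recently gave an \exptime procedure, based on pushdown games, for subsumption with TBoxes in all four logics. They name matching and unification with TBoxes as a direction for further work. We determine the complexity of matching for the three of these logics that extend \flo. Table~\ref{table} shows the resulting picture, with the entries proved here in bold.

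\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
\textbf{DL} & \textbf{subsumption with TBox} & \textbf{matching with TBox}\\\hline
\flo & \exptime-complete & \exptime-complete\\\hline
\flbot & \exptime-complete & \textbf{ExpTime-complete}\\\hline
\flreg & \exptime-complete & \textbf{3-ExpTime-complete}\\\hline
\flbotreg & \exptime-complete & \textbf{3-ExpTime-complete}\\\hline
\end{tabular}
\caption{Subsumption and matching with general TBoxes.}\label{table}
\end{table}

The lower bounds in the first column are due to Baader, Brandt, and Lutz~\cite{BBL05} and to Hofmann~\cite{Hof05}. See~\cite{HMP26} for the upper bounds and their history. The first entry of the second column is the theorem of Baader, Fern\'andez Gil, and Marantidis~\cite{BFM18}, which is the closest earlier result. The second entry follows easily from that theorem and the elimination of $\bot$ in~\cite{HMP26} (Corollary~\ref{cor:flbot}).

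The last two entries are our main result (Theorem~\ref{thm:main}). Earlier results would suggest a much lower complexity. Without a TBox, matching in \flreg is in \pspace, and even unification is in \exptime~\cite{BK01}. With a TBox but without regular expressions, matching is in \exptime. In the related logic $\mathcal{EL}$, matching is NP-complete both with and without TBoxes~\cite{BM14}. Our lower bound holds for patterns of the form $C\sqcap\forall E.X$, with $C$ free of variables, and for one fixed \flo TBox. It also holds for one fixed matching problem, when an \flo TBox is the input.

We obtain this result from a more general one about unification. In a system of constraints $P\sqsubseteq^?Q$, let the variables of each $Q$ depend on the variables of the corresponding $P$. The system is \emph{layered} if these dependencies are acyclic, and its \emph{depth} is the largest number of variables in a chain of dependencies. Subsumption has depth $0$ and matching has depth at most $1$. We show that each layer costs exactly two exponentials: in \flreg and \flbotreg with TBoxes, solvability at depth $k$ is $(2k+1)$-\exptime-complete (Theorem~\ref{thm:hierarchy}). Without a bound on the depth, solvability of layered systems is decidable but not elementary.

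For the upper bounds we follow an established method: construct the greatest possible value of every variable as an intersection of left quotients, and test this one candidate~\cite{BN01,BK01,BFM18}. As in~\cite{BFP18,BFM18}, the TBox is handled through least tree-shaped models. The main work lies in the lower bounds. They use the nested counters of Stockmeyer~\cite{Sto74}, and the familiar simulation of alternation in which one player writes configurations and loses by making a mistake (compare~\cite{VS85}). What is new is the way in which the counters are compared. A variable under $\forall E$ on the right of a subsumption quantifies universally over words written \emph{in front of} a given word. The same variable on the left quantifies existentially over \emph{suffixes}. A fixed TBox can combine the answers obtained at different positions of a word. Each of the two quantifications then allows us to compare exponentially longer counters.

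Section~\ref{sec:prelim} defines the problems, and Section~\ref{sec:trees} restates them in terms of labelled trees. Section~\ref{sec:bot} removes $\bot$, and Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:counters} describes an encoding of alternating computations, which Section~\ref{sec:lower} turns into layered systems. Section~\ref{sec:matching} derives the result on matching, and Section~\ref{sec:conclusions} closes with some questions. Two routine proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\exp_0(n)=n$ and $\exp_{i+1}(n)=2^{\exp_i(n)}$. A quantity is \emph{$i$-fold exponential} if it is at most $\exp_i(\poly(n))$, and $i$-\exptime is the corresponding deterministic time class. Hardness refers to polynomial-time many-one reductions.

\subsection{The logic \flbotreg and its fragments}

We use disjoint countably infinite sets of concept names, role names, and variables. \emph{Concepts} of \flbotreg are given by
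\[
C\ ::=\ A\mid\top\mid\bot\mid C\sqcap C\mid\forall E.C,
\]
where $A$ is a concept name and $E$ is a regular expression over role names, built with $\emptyset$, $\varepsilon$, union ($+$), concatenation, and star. We write $E$ also for the language of $E$, and use a finite set of letters as an abbreviation for their sum. The logic \flreg omits $\bot$. The logics \flbot and \flo are the fragments of \flbotreg and \flreg in which every $E$ is a single role name.

An interpretation $\Ii$ has a nonempty domain, and assigns a subset $A^\Ii$ to each concept name and a binary relation $r^\Ii$ to each role name. The constructors $\top$, $\bot$, $\sqcap$ denote the domain, the empty set, and intersection. An element belongs to $(\forall E.C)^\Ii$ if every path that starts there and is labelled by a word of $E$ ends in $C^\Ii$.

A \emph{TBox} $\Tt$ is a finite set of axioms $C\sqsubseteq D$ between concepts. Its \emph{models} are the interpretations with $C^\Ii\subseteq D^\Ii$ for every axiom. For arbitrary concepts, we write $C\sqsubseteq_\Tt D$ if $C^\Ii\subseteq D^\Ii$ in all models of $\Tt$.

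\subsection{Matching and layered systems}

\emph{Patterns} are defined like concepts, but may also use variables in the place of concept names. TBoxes never contain variables. A \emph{substitution} $\sigma$ maps variables to concepts of the logic under consideration, and is extended to patterns in the obvious way.

\begin{definition}
A \emph{system} is a finite set $\Gamma$ of \emph{constraints} $P\sqsubseteq^?Q$, where $P$ and $Q$ are patterns. A \emph{solution} of $\Gamma$ with respect to $\Tt$ is a substitution $\sigma$ with $\sigma(P)\sqsubseteq_\Tt\sigma(Q)$ for all constraints. A \emph{matching problem} $C\equiv^?P$, where $C$ is a concept and $P$ a pattern, is the system $\{C\sqsubseteq^?P,\ P\sqsubseteq^?C\}$. Its solutions are called \emph{matchers}.
\end{definition}

Solvability of arbitrary systems is the unification problem. We study the following class.

\begin{definition}
A system has \emph{depth at most $k$} if its variables can be given \emph{ranks} in $\{1,\dots,k\}$ so that, in every constraint $P\sqsubseteq^?Q$, each variable of $P$ has a smaller rank than each variable of $Q$. It is \emph{layered} if it has depth at most $k$ for some $k$.
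\end{definition}

In a matching problem each constraint has a side without variables, so the depth is at most $1$. Unless stated otherwise, the input of a decision problem is the pair $(\Tt,\Gamma)$. Names that do not occur in the input are never needed, as the following lemma shows. Its proof is in the appendix.

\begin{lemma}\label{lem:signature}
In each of the four logics, every solution can be turned into a solution that is no larger and uses only concept and role names occurring in $\Tt$ or $\Gamma$.
\end{lemma}

\section{Trees and normal forms}\label{sec:trees}

In this section we work in \flreg. Fix a TBox $\Tt$, a finite set $\Sigma$ of role names, and a finite set $N$ of concept names, containing all names in use.

A \emph{tree} is a set $M\subseteq\Sigma^*\times N$. If $(w,A)\in M$, we say that $w$ \emph{carries} $A$. For a word $w$ and a language $L$, put
\[
wM=\{(wv,A)\mid(v,A)\in M\},\qquad LM=\bigcup_{w\in L}wM,\qquad w^{-1}M=\{(v,A)\mid(wv,A)\in M\}.
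\]
A \emph{valuation} $\theta$ maps variables to trees. The tree of a pattern is defined by
\begin{gather*}
\tr{A}_\theta=\{(\varepsilon,A)\},\qquad\tr{\top}_\theta=\emptyset,\qquad\tr{X}_\theta=\theta(X),\\
\tr{P\sqcap Q}_\theta=\tr{P}_\theta\cup\tr{Q}_\theta,\qquad\tr{\forall E.P}_\theta=E\,\tr{P}_\theta.
\end{gather*}
For concepts we omit $\theta$. Collecting the occurrences of each variable gives the normal form
\begin{equation}\label{eq:nf}
\tr{P}_\theta=\tr{P_\top}\cup\bigcup_X L_{P,X}\,\theta(X).
\end{equation}
Here $P_\top$ is $P$ with all variables replaced by $\top$, and $L_{P,X}$ is a regular language, empty if $X$ does not occur in $P$. Nondeterministic finite automata (NFAs) for $L_{P,X}$, and for the set of words carrying a given name in $\tr{P_\top}$, can be computed from $P$ in polynomial time.

A tree $M$ is \emph{closed} if, for every axiom $C\sqsubseteq D$ of $\Tt$ and every word $w$,
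\[
w\tr{C}\subseteq M\quad\Longrightarrow\quad w\tr{D}\subseteq M.
\]
The full tree $\Sigma^*\times N$ is closed, and so are intersections of closed trees. Hence every tree $M$ is contained in a least closed tree $\cl(M)$, also written $\cl_\Tt(M)$. If $M$ is closed, then so is $w^{-1}M$.

For \flo, the tree $\cl(\tr C)$ is the least functional model of~\cite{BFP18}, and the next lemma is known. We prove it for \flreg in the appendix.

\begin{lemma}\label{lem:trees}
For \flreg concepts, $C\sqsubseteq_\Tt D$ holds if and only if $\tr D\subseteq\cl(\tr C)$.
\end{lemma}

Say that a valuation $\theta$ \emph{satisfies} $\Gamma$ if $\tr Q_\theta\subseteq\cl(\tr P_\theta)$ for each constraint $P\sqsubseteq^?Q$. By Lemma~\ref{lem:trees}, a substitution $\sigma$ over $\Sigma$ and $N$ is a solution exactly when the valuation $X\mapsto\tr{\sigma(X)}$ satisfies $\Gamma$.

\section{Reduction of systems in \flbotreg to systems in \flreg}\label{sec:bot}

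Let $\Sigma$ and $N$ be finite sets of role and concept names, and let $B\notin N$ be a concept name. A superscript $B$ denotes the replacement of every $\bot$ by $B$. Put
\[
\Rr=\{B\sqsubseteq A\mid A\in N\}\cup\{B\sqsubseteq\forall r.B\mid r\in\Sigma\}.
\]

\begin{theorem}[{\cite[Theorem 5.1]{HMP26}}]\label{thm:hmp}
For an \flbotreg TBox $\Tt$ and concepts $C,D$ over $\Sigma$ and $N$, we have $C\sqsubseteq_\Tt D$ if and only if $C^B\sqsubseteq_{\Tt^B\cup\Rr}D^B$.
\end{theorem}

In~\cite{HMP26}, the sets $\Sigma$ and $N$ consist of exactly the names that occur. The form above follows by adding tautologies to $\Tt$.

\begin{lemma}\label{lem:bot}
Let $\Sigma$ and $N$ consist of the names occurring in $\Tt$ or $\Gamma$.
\begin{enumerate}
\item[(a)] $\Gamma$ is solvable in \flbotreg with respect to $\Tt$ if and only if $\Gamma^B$ is solvable in \flreg with respect to $\Tt^B\cup\Rr$. The same holds for \flbot and \flo.
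\item[(b)] If $\Tt$ and $\Gamma$ do not use $\bot$, then $\Gamma$ is solvable in \flbotreg if and only if it is solvable in \flreg.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $\sigma\mapsto\sigma^B$ is a bijection from the substitutions over $\Sigma$ and $N$ to the $\bot$-free substitutions over $\Sigma$ and $N\cup\{B\}$. By Theorem~\ref{thm:hmp}, $\sigma$ is a solution if and only if $\sigma^B$ is. By Lemma~\ref{lem:signature}, no other substitutions need to be considered.

(b) Let $\sigma$ be a solution over $\Sigma$ and $N$, and let $K=\forall\Sigma^*.\bigsqcap_{A\in N}A$. Then $\sigma^B$ solves $\Gamma$ with respect to $\Tt\cup\Rr$. Every model $\Ii$ of $\Tt$ becomes a model of $\Tt\cup\Rr$ when $B$ is interpreted as $K^\Ii$. Hence replacing $B$ by $K$ in $\sigma^B$ gives an \flreg solution with respect to $\Tt$. The converse is trivial.
\end{proof}

The reduction in (a) is polynomial, preserves depth, and maps matching problems to matching problems. By (b), lower bounds for \flreg carry over to \flbotreg. From now on we may therefore work in \flreg. We also obtain the second row of Table~\ref{table}.

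\begin{corollary}\label{cor:flbot}
Matching in \flbot with TBoxes is \exptime-complete.
\end{corollary}

\begin{proof}
Matching in \flo with TBoxes is in \exptime~\cite{BFM18}, so Lemma~\ref{lem:bot}(a) gives the upper bound. Subsumption with TBoxes is \exptime-hard already in \flo~\cite{BBL05,Hof05}, and $C\sqsubseteq_\Tt D$ holds exactly when $C\equiv^?C\sqcap D$ is solvable.
\end{proof}

\section{Solving layered systems in \flreg with TBoxes}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Solvability of layered systems in \flreg with TBoxes is decidable. For each fixed $k$, it is in $(2k+1)$-\exptime for systems of depth at most $k$.
\end{theorem}

Let $n$ be the size of the input $(\Tt,\Gamma)$, and let $\Sigma$ and $N$ consist of the names in it. We represent trees by \emph{Moore automata}. These are complete deterministic automata over $\Sigma$, with transition function $\delta$ and initial state $q_0$, in which each state $q$ has an output $\lambda(q)\subseteq N$. Such an automaton generates the tree $\{(w,A)\mid A\in\lambda(\delta(q_0,w))\}$.

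By Kleene's theorem, the generated trees are exactly the trees of \flreg concepts, and $\tr C$ has a Moore automaton exponential in the size of $C$. Unions and intersections are obtained by the product construction. Given $C$ and a Moore automaton for $M$, the inclusion $\tr C\subseteq M$ can be tested in polynomial time, since it amounts to inclusions of NFA languages in languages of deterministic automata.

\begin{lemma}\label{lem:operations}
Let $M$ be generated by a Moore automaton with $s$ states, and let $L$ be given by an NFA of size $\poly(n)$. The following trees have Moore automata of the indicated sizes, computable in time polynomial in $n$ and in these bounds:
\begin{enumerate}
\item[(a)] $\bigcap_{w\in L}w^{-1}M$, with $2^s$ states;
\item[(b)] $LM$, with $2^{s+\poly(n)}$ states;
\item[(c)] $\cl(M)$, with $s\cdot2^{\poly(n)}$ states.
\end{enumerate}
\end{lemma}

The important point is that the bound in (c) is linear in $s$. The construction is a saturation in the style of those for pushdown games~\cite{Wal01,Cac02}.

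\begin{proof}
(a) Use the subset construction, started in $\{\delta(q_0,w)\mid w\in L\}$. The output of a set of states is the intersection of their outputs, and the empty set has output $N$.

(b) After reading $u$, store the set of states that the NFA can reach on $u$, and the set $\{\delta(q_0,v)\mid u=wv,\ w\in L\}$. Output the union of the outputs of the states in the second set.

(c) We first simplify the TBox. For each axiom $C\sqsubseteq D$ and each $A\in N$, take an NFA for the words carrying $A$ in $\tr D$, and a fresh name $Z_p$ for each of its states $p$. Replace the axiom by
\begin{equation}\label{eq:compile}
C\sqsubseteq Z_{p}\ \ (p\text{ initial}),\qquad Z_p\sqsubseteq\forall r.Z_{p'}\ \ (p\xrightarrow{r}p'),\qquad Z_p\sqsubseteq A\ \ (p\text{ accepting}).
\end{equation}
A tree closed under the new axioms is closed under the old ones. Conversely, a tree closed under the old axioms extends to one closed under the new axioms: put $Z_p$ at $w$ if $wv$ carries $A$ for all words $v$ accepted from $p$. So the old closure is the new closure with the fresh names deleted. We may thus assume, after a polynomial increase of $\Tt$ and $N$, that every axiom has the form $C\sqsubseteq B$ or $A\sqsubseteq\forall r.B$, with $A,B\in N$.

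Let $M_q$ be the tree generated from state $q$. For $S\subseteq N$, put $K(q,S)=\cl(M_q\cup(\{\varepsilon\}\times S))$. We maintain sets $f(q,S)\subseteq N$, initially equal to $\lambda(q)\cup S$, with the invariant
\[
\lambda(q)\cup S\ \subseteq\ f(q,S)\ \subseteq\ \{A\mid(\varepsilon,A)\in K(q,S)\}.
\]
They define a Moore automaton on the pairs $(q,S)$. The output of $(q,S)$ is $f(q,S)$, and its $r$-successor is $(\delta(q,r),S_r)$, where
\[
S_r=\{B\mid(A\sqsubseteq\forall r.B)\in\Tt\text{ for some }A\in f(q,S)\}.
\]
Let $M_f(q,S)$ be the tree generated from $(q,S)$. The tree $r^{-1}K(q,S)$ is closed, and it contains $M_{\delta(q,r)}$ and $\{\varepsilon\}\times S_r$. It therefore contains $K(\delta(q,r),S_r)$. By induction on the length of words, this gives
\begin{equation}\label{eq:sound}
M_f(q,S)\subseteq K(q,S).
\end{equation}

As long as there are a pair $(q,S)$ and an axiom $C\sqsubseteq B$ with $\tr C\subseteq M_f(q,S)$ and $B\notin f(q,S)$, add $B$ to $f(q,S)$. By~\eqref{eq:sound}, this preserves the invariant. There are at most $s\,2^{|N|}|N|$ additions, and each takes time polynomial in $n$ and $s\,2^{|N|}$.

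At the end, consider $M_f(q_0,\emptyset)$. It contains $M$ by the invariant, and is contained in $\cl(M)$ by~\eqref{eq:sound}. Each of its subtrees is some $M_f(q,S)$. So it is closed under the axioms $C\sqsubseteq B$ because no addition is possible, and under the other axioms because $S_r\subseteq f(\delta(q,r),S_r)$. Hence it equals $\cl(M)$.
\end{proof}

Now let $\Gamma$ be layered. Define its \emph{greatest candidate} $\gc$ by induction on the ranks:
\begin{equation}\label{eq:candidate}
\gc(X)=\bigcap_{(P\sqsubseteq^?Q)\in\Gamma}\ \ \bigcap_{w\in L_{Q,X}}w^{-1}\cl(\tr P_{\gc}).
\end{equation}
An empty intersection is the full tree. The definition is not circular: if $L_{Q,X}\neq\emptyset$, then $X$ occurs in $Q$, so all variables of $P$ have smaller ranks.

\begin{lemma}\label{lem:candidate}
Every $\gc(X)$ is the tree of an \flreg concept. The system $\Gamma$ is solvable if and only if $\tr{Q_\top}\subseteq\cl(\tr P_{\gc})$ for every constraint $P\sqsubseteq^?Q$, and in that case $\gc$ satisfies $\Gamma$.
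\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:nf} and Lemma~\ref{lem:operations}, by induction on the ranks.

By~\eqref{eq:candidate}, we always have $L_{Q,X}\,\gc(X)\subseteq\cl(\tr P_{\gc})$. If the stated inclusions also hold, then $\gc$ satisfies $\Gamma$ by~\eqref{eq:nf}, and it yields a solution by the first claim.

Conversely, if $\Gamma$ is solvable, then some valuation $\theta$ satisfies it, by Lemmas~\ref{lem:signature} and~\ref{lem:trees}. We show $\theta(X)\subseteq\gc(X)$ by induction on the rank of $X$. For a constraint $P\sqsubseteq^?Q$ and $w\in L_{Q,X}$,
\[
w\,\theta(X)\subseteq\tr Q_\theta\subseteq\cl(\tr P_\theta)\subseteq\cl(\tr P_{\gc}),
\]
where the last step uses the induction hypothesis. This proves $\theta(X)\subseteq\gc(X)$. Consequently, $\tr{Q_\top}\subseteq\cl(\tr P_\theta)\subseteq\cl(\tr P_{\gc})$ for every constraint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
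Compute the least possible ranks, compute Moore automata for $\gc$, and test the inclusions of Lemma~\ref{lem:candidate}. This decides solvability. For fixed $k$, we show by induction that the automata for variables of rank $i$ are $2i$-fold exponential.

Suppose that this holds up to rank $i\geq0$, and let $P$ be a left side whose variables have ranks at most $i$. For $i=0$ this means that $P$ is a concept. By~\eqref{eq:nf} and Lemma~\ref{lem:operations}(b), $\tr P_{\gc}$ is a union of at most $n+1$ trees with $(2i+1)$-fold exponential automata. Their product is again $(2i+1)$-fold exponential. By Lemma~\ref{lem:operations}(c), so is the automaton for $\cl(\tr P_{\gc})$. Lemma~\ref{lem:operations}(a) and a product over the constraints now give $(2i+2)$-fold exponential automata for the variables of rank $i+1$.

The same calculation for $i=k$ gives $(2k+1)$-fold exponential automata for all trees $\cl(\tr P_{\gc})$. The constructions and the final tests take time polynomial in these bounds.
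\end{proof}

\begin{example}
Let $\Tt=\{A\sqsubseteq\forall r.\forall r.A\}$. In the problem $A\sqcap\forall r.A\equiv^?\forall r^*.X$, the closure of the left side is $r^*\times\{A\}$. All quotients of this tree are equal, so $\gc(X)=r^*\times\{A\}$. The final test succeeds, and $X\mapsto\forall r^*.A$ is a matcher. In the problem $A\equiv^?\forall r^*.X$, the closure is $(rr)^*\times\{A\}$. Its quotients by $\varepsilon$ and by $r$ are disjoint, so $\gc(X)=\emptyset$. Since $\top\not\sqsubseteq_\Tt A$, there is no matcher.
\end{example}

\section{Alternating machines and nested counters}\label{sec:counters}

Fix $k\geq1$ and put $h=2k$. In this section we encode computations as words, and describe the ways in which a word can fail to be such an encoding.

\subsection{The source problem}

Alternating $h$-fold exponential space equals $(h+1)$-\exptime~\cite{CKS81}. By padding a complete problem, we obtain a one-tape alternating Turing machine that has a $(2k+1)$-\exptime-hard language and stays within $\exp_h(n)$ tape positions on inputs of length $n\geq1$. We may assume that every non-halting configuration has two successors, numbered $0$ and $1$.

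Let $x$ be an input of length $n$, and put $m_j=\exp_j(n)$. We call an object \emph{fixed} if it does not depend on $x$. Configurations are words of length $m_h$ over a fixed alphabet $\Theta$, with the state attached to the symbol under the head. The initial configuration is $\gamma_0=x_1\dots x_n\square\dots\square$, where $x_1$ includes the initial state and $\square$ is the blank.

For $\mu\in\{0,1\}$, define a relation $\to_\mu$ on configurations as follows. An existential configuration is related to its successor number $\mu$, and a universal one to both successors. A rejecting halting configuration is related to itself, and an accepting one to nothing. Put $\Win_0=\emptyset$, and let $\gamma\in\Win_{t+1}$ if, for some $\mu$, all $\to_\mu$-successors of $\gamma$ are in $\Win_t$. A configuration is \emph{winning} if it belongs to some $\Win_t$, and \emph{losing} otherwise. The machine accepts $x$ exactly when $\gamma_0$ is winning. A losing configuration has a losing $\to_\mu$-successor for each $\mu$.

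A word whose letters are pairs has two \emph{tracks}, formed by the first and by the second components. Since a step of the machine is local, there are fixed regular languages $R_0,R_1\subseteq(\Theta^2)^*$ such that a word of length $m_h$ is in $R_\mu$ exactly when its tracks are configurations $\gamma,\gamma'$ with $\gamma\to_\mu\gamma'$.

\subsection{Cells, rows, and histories}

Let $\Omega_0,\dots,\Omega_{h-1}$ be disjoint copies of $\{0,1\}^2$, and let $\Omega_h$ be a disjoint copy of $\Theta^2$. The fixed alphabet $\Delta$ consists of these letters, the brackets $\op0,\dots,\op h$, and three further letters $a,e_0,e_1$. Our role names are $\Sigma=\Delta\cup\{\#\}$. Put
\[
\Lambda_0=\{a\},\qquad\Lambda_{j+1}=\Lambda_j\cup\{\op j\}\cup\Omega_j,\qquad O_j=\{\op{j+1}\}\ \ (j<h),\qquad O_h=\{e_0,e_1\}.
\]

\begin{definition}
For $0\leq j\leq h$, an \emph{address} $p\in\{0,\dots,m_j-1\}$, and a \emph{payload} $d\in\Omega_j$, there is exactly one \emph{$j$-cell}, defined inductively.
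\begin{itemize}
\item The $0$-cell with address $p$ and payload $d$ is $\op0a^pd$.
\item A \emph{$j$-row} is a concatenation of $j$-cells with addresses $0,1,\dots,m_j-1$, in this order. Its \emph{tracks} are the tracks of its sequence of payloads.
\item For $j<h$, the $(j+1)$-cell with address $p$ and payload $d$ is $\op{j+1}\rho\,d$. Here $\rho$ is the $j$-row whose tracks are the binary representations of $p$ and of $(p+1)\bmod m_{j+1}$, least significant bit first.
\end{itemize}
A \emph{history} is a word $e_{\mu_1}\rho_1\dots e_{\mu_t}\rho_t$, with $t\geq0$, where $\gamma_0\to_{\mu_1}\gamma_1\to_{\mu_2}\dots\to_{\mu_t}\gamma_t$ and $\rho_i$ is the $h$-row with tracks $\gamma_{i-1},\gamma_i$. This history \emph{ends in} $\gamma_t$.
\end{definition}

Every $j$-cell belongs to $\op j\Lambda_j^*\Omega_j$. Within a cell or a history, the letters of $O_j$ are exactly the letters that directly precede $j$-rows.

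We approximate these notions by fixed regular languages. Let $\Cell_0=\op0a^*\Omega_0$ and $\Row_0=\Cell_0^+$. For $j<h$, let $\Cell_{j+1}$ consist of the words $\op{j+1}\rho\,d$ such that $d\in\Omega_{j+1}$, $\rho\in\Row_j$, and the $\Omega_j$-letters of $\rho$ form a word in
\[
(1,0)^+\ +\ (1,0)^*(0,1)\big((0,0)+(1,1)\big)^*.
\]
This says that the second track is the cyclic binary successor of the first. A word of $\Cell_{j+1}$ is \emph{minimal} if the first track consists of zeros, and \emph{maximal} if it consists of ones. Let $\Row_{j+1}$ consist of the nonempty concatenations of words of $\Cell_{j+1}$ in which the first word is minimal, the last is maximal, and no other is maximal. Finally, let
\[
\Hist=(e_0\Row^0+e_1\Row^1)^*,
\]
where $\Row^\mu$ consists of the words of $\Row_h$ whose $\Omega_h$-letters form a word of $R_\mu$. All $j$-cells are in $\Cell_j$, all $j$-rows are in $\Row_j$, and all histories are in $\Hist$.

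\subsection{Faults and clashes}

The words $\op1\rho\,d$, where $\rho$ is any $0$-row and $d\in\Omega_1$, form a language $V_1V_2\dots V_\ell$ in which each $V_i$ is a set of letters and $\ell=O(n^2)$. We have $V_1=\{\op1\}$ and $V_\ell=\Omega_1$, and no other $V_i$ meets $\Omega_1$.

\begin{definition}
A \emph{fault} is a word of $\Fault=\sum_{i=2}^{\ell}V_1\dots V_{i-1}(\Sigma\setminus V_i)$. For $0\leq j\leq h$, a \emph{$j$-clash} is a word $zuz'$ such that
\begin{itemize}
\item $z$ and $z'$ are $j$-cells with the same address,
\item $u\in\Sigma^*$ contains exactly one occurrence of a letter from $O_j$, and
\item the second component of the payload of $z$ differs from the first component of the payload of $z'$.
\end{itemize}
A word is \emph{clean} if none of its factors is a fault or a clash.
\end{definition}

\begin{lemma}\label{lem:clean}
\begin{enumerate}
\item[(a)] In a cell or a history, every factor from $\op j\Lambda_j^*\Omega_j$ is one of the $j$-cells from which the word is built. Cells and histories are clean.
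\item[(b)] For $1\leq j\leq h$, every clean word of $\Cell_j$ is a $j$-cell, and every clean word of $\Row_j$ is a $j$-row.
\item[(c)] For $1\leq j\leq h$, only finitely many clean words are prefixes of words of $\Row_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each occurrence of $\op j$ starts a $j$-cell, which ends at the next letter of $\Omega_j$. This gives the first claim. For $j=1$ it also excludes faults.

Two $j$-cells separated by exactly one letter of $O_j$ lie in consecutive $j$-rows. The second track of the earlier row equals the first track of the later one. For $j=h$ this is part of the definition of a history. For $j<h$ the rows belong to consecutive $(j+1)$-cells, whose addresses are $p$ and $(p+1)\bmod m_{j+1}$ for some $p$, even if these cells lie in different $(j+1)$-rows. Hence there is no clash.

(b) Consider a clean word of $\Cell_1$. As it has no fault, its $i$-th letter is in $V_i$ for every position $i\leq\ell$ that it has. Its only letter from $\Omega_1$ is the last one, so its length is $\ell$. It thus contains a full $0$-row, and the condition on the tracks makes it a $1$-cell.

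Suppose that the clean words of $\Cell_j$ are $j$-cells, where $j\geq1$. A clean word of $\Row_j$ is then a concatenation of $j$-cells. As there is no $(j-1)$-clash, the second track of the row inside each of them equals the first track of the row inside the next. So their addresses increase by one modulo $m_j$. The first address is $0$, and $m_j-1$ occurs at the end and nowhere else. The word is therefore a $j$-row. If $j<h$, it follows that the clean words of $\Cell_{j+1}$ are $(j+1)$-cells.

(c) By the argument in (b), a clean prefix of a word of $\Cell_1$ has length at most $\ell$. Suppose that the clean prefixes of words of $\Cell_j$ have bounded length. A clean prefix of a word of $\Row_j$ consists of $j$-cells with addresses $0,1,2,\dots$, followed by a clean prefix of a word of $\Cell_j$. There are at most $m_j$ of these cells, because nothing follows a maximal one. So these prefixes have bounded length. If $j<h$, the clean prefixes of words of $\Cell_{j+1}$ are at most two letters longer.
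\end{proof}

\section{Reduction of alternating machines to layered systems}\label{sec:lower}

We keep the notation of Section~\ref{sec:counters}.

\begin{theorem}\label{thm:lower}
There is a fixed \flo TBox $\Tt_k$ with the following property. Given $x$, one can construct in polynomial time an \flreg system $\Gamma_x$ of depth at most $k$ that is solvable with respect to $\Tt_k$ if and only if the machine accepts $x$.
\end{theorem}

The system has variables $X_1,\dots,X_h$. The greatest candidate for $X_j$ will compare the addresses of $j$-cells. It is defined using only $X_1,\dots,X_{j-2}$, so that one rank accounts for two levels of counters. A last constraint expresses acceptance.

We use concept names $A_j,B_j$ for $0\leq j\leq h$, two names $F$ and $W$, and some \emph{control names}. The TBox $\Tt_k$ is a union of parts $\Tt^{(2)},\dots,\Tt^{(h)}$ and $\Tt^{\mathrm{game}}$. Each part has its own control names, which occur in no other part, and each of its axioms has one of them as a conjunct of its left side. Consequently, a part has no effect on the closure of a tree in which none of its control names occurs.

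\subsection{Comparators}

Define the fixed expressions
\begin{align*}
\Same_j&=\sum_{d\in\Omega_j}\op j\Lambda_j^*d\ \ \Sigma^*\ \op j\Lambda_j^*d,\\
\Diff_j&=\sum_{d,d'}\op j\Lambda_j^*d\ \ (\Sigma\setminus O_j)^*O_j(\Sigma\setminus O_j)^*\ \op j\Lambda_j^*d',
\end{align*}
where the second sum ranges over the $d,d'\in\Omega_j$ such that the second component of $d$ differs from the first component of $d'$.

\begin{definition}
A language $L$ \emph{compares $j$-cells} if, for all $j$-cells $z,z'$ and all $u\in\Sigma^*$, we have $zuz'\in L$ exactly when $z$ and $z'$ have the same address. A \emph{$j$-comparator} is a tree
\[
\big((L\cap\Same_j)\times\{A_j\}\big)\ \cup\ \big((L\cap\Diff_j)\times\{B_j\}\big),
\]
where $L$ compares $j$-cells.
\end{definition}

Nothing is required of $L$ on words that do not begin and end with $j$-cells.

A $0$-comparator can be written down directly. Let $\Same_0^p$ and $\Diff_0^p$ be obtained from $\Same_0$ and $\Diff_0$ by replacing each $\Lambda_0^*$ by $a^p$, and put
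\[
K_0=\bigsqcap_{p<n}\big(\forall\Same_0^p.A_0\sqcap\forall\Diff_0^p.B_0\big).
\]
Then $\tr{K_0}$ is the $0$-comparator given by $L=\sum_{p<n}\op0a^p\Omega_0\Sigma^*\op0a^p\Omega_0$. For $0\leq j\leq h$, define the pattern
\[
H_j=\forall\Delta^*.\big(\forall\Fault.F\sqcap K_0\sqcap X_1\sqcap\dots\sqcap X_j\big).
\]
We call a word \emph{marked} in a tree if it carries one of $F,B_0,\dots,B_h$.

\begin{lemma}\label{lem:marks}
Suppose that $\theta(X_i)$ is an $i$-comparator for $1\leq i\leq j$. Then the following hold in the tree $\tr{H_j}_\theta$.
\begin{enumerate}
\item[(a)] A word of $\Delta^*$ that ends with a fault, or with an $i$-clash for some $i\leq j$, is marked.
\item[(b)] No prefix of a cell or of a history is marked.
\item[(c)] Let $j<h$, let $c$ be a $(j+1)$-cell, let $t$ be a $j$-cell, and let $u\in\Sigma^*$. Then $c\#ut$ carries $A_j$ if and only if $t$ is one of the $j$-cells of $c$.
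\end{enumerate}
\end{lemma}

\begin{proof}
Let $L_i$ be the language that gives the $i$-comparator, for $0\leq i\leq j$. Every $i$-clash belongs to $L_i\cap\Diff_i$, which proves (a).

A marked word ends with a fault or with a word of some $L_i\cap\Diff_i$. Within a cell or a history, a factor from $\Diff_i$ begins and ends with $i$-cells, by Lemma~\ref{lem:clean}(a). If it is also in $L_i$, these cells have the same address, and the factor is a clash. Since cells and histories are clean, (b) follows.

For (c), the word $c\#ut$ carries $A_j$ exactly when it equals $wv$ with $w\in\Delta^*$ and $v\in L_j\cap\Same_j$. If $c=wtw'$, we can take $v=tw'\#ut$. Conversely, consider any such factorization. As $w$ contains no $\#$, it is a prefix of $c$. The prefix of $v$ that belongs to $\op j\Lambda_j^*\Omega_j$ contains no $\#$ either. It is therefore a factor of $c$, and hence a $j$-cell $t'$ of $c$. The suffix of $v$ that belongs to $\op j\Lambda_j^*\Omega_j$ starts at the last $\op j$, so it is $t$. The cells $t'$ and $t$ have the same payload because $v\in\Same_j$, and the same address because $v\in L_j$. Thus $t=t'$.
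\end{proof}

\subsection{Defining comparators by constraints}

The system $\Gamma_x$ contains the constraints
\begin{align}
\forall\Same_j.A_j\sqcap\forall\Diff_j.B_j\ &\sqsubseteq^?\ X_j&&(1\leq j\leq h),\label{c:filter}\\
\forall\Bit_p.(A_1\sqcap B_1)\ &\sqsubseteq^?\ X_1&&(0\leq p<n),\label{c:one}\\
S_j\sqcap H_{j-2}\ &\sqsubseteq^?\ \forall\Delta^*\#.X_j&&(2\leq j\leq h),\label{c:step}
\end{align}
and no other constraint with a variable on the right. Here
\[
\Bit_p=\sum_{d\in\Omega_0}\big(\op1\Lambda_1^*\op0a^pd\,\Lambda_1^*\Omega_1\big)\ \Sigma^*\ \big(\op1\Lambda_1^*\op0a^pd\,\Lambda_1^*\Omega_1\big),
\]
and $S_j$ is a control name of the part $\Tt^{(j)}$, which we define next.

Constraint~\eqref{c:step} admits a word $zuz'$ into $X_j$ only if $c\#zuz'$ passes a test for \emph{every} $c\in\Delta^*$. We use $c$ as a pointer to one position in the addresses of $z$ and $z'$. The test succeeds if $c$ is not a $(j-1)$-cell, or if $z$ and $z'$ agree at the position to which $c$ points.

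The test is a regular expression over $\Sigma$ and additional symbols $Y?$, where $Y$ is a concept name. For $d\in\Omega_{j-1}$ let
\[
\varphi_d=\op j\Lambda_j^*\ \op{j-1}\big(\op{j-2}\Lambda_{j-2}^*\Omega_{j-2}\ A_{j-2}?\big)^*\,d\ \Lambda_j^*\Omega_j,
\]
and let $\pi_j$ be the sum of the following three fixed expressions:
\begin{align}
&(\Delta^*\setminus\Cell_{j-1})\ \#\ \Sigma^*,\label{p:shape}\\
&\Delta^*\,(F?+B_0?+\dots+B_{j-2}?)\,\Delta^*\ \#\ \Sigma^*,\label{p:marked}\\
&\textstyle\sum_{d\in\Omega_{j-1}}\Delta^*\ \#\ \varphi_d\,\Sigma^*\varphi_d.\label{p:compare}
\end{align}
A word $w\in\Sigma^*$ \emph{passes} $\pi_j$ in a tree $M$ if a word of $\pi_j$ can be obtained from $w$ by inserting symbols $Y?$, each directly after a prefix of $w$ that carries $Y$ in $M$.

Take an NFA for $\pi_j$ without $\varepsilon$-transitions and with a single initial state. Its states are the control names of $\Tt^{(j)}$, and the initial state is $S_j$. The axioms of $\Tt^{(j)}$ are
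\[
q\sqsubseteq\forall r.q'\ \ (q\xrightarrow{r}q'),\qquad q\sqcap Y\sqsubseteq q'\ \ (q\xrightarrow{Y?}q'),\qquad q\sqsubseteq A_j\sqcap B_j\ \ (q\text{ accepting}).
\]
This is a fixed \flo TBox. Giving $X_j$ the rank $\lceil j/2\rceil\leq k$ respects the constraints~\eqref{c:filter}--\eqref{c:step}. Let $\gc$ be their greatest candidate.

\begin{lemma}\label{lem:comparators}
For $1\leq j\leq h$, the tree $\gc(X_j)$ is a $j$-comparator.
\end{lemma}

\begin{proof}
The left sides of~\eqref{c:filter} and~\eqref{c:one} contain no control names, so their trees are closed. Hence $\gc(X_1)$ has the required form, with $L=\bigcap_{p<n}\Bit_p$. For $1$-cells $z,z'$, we have $zuz'\in\Bit_p$ exactly when the $0$-cells with address $p$ in $z$ and in $z'$ have the same payload. So $L$ compares $1$-cells.

Let $j\geq2$, and assume the claim for smaller indices. Then Lemma~\ref{lem:marks} applies to $M=\tr{H_{j-2}}_{\gc}$. Only $\Tt^{(j)}$ affects the closure of $\{(\varepsilon,S_j)\}\cup M$. It adds only its own control names and $A_j,B_j$, and none of these occurs in $M$ or is tested by $\pi_j$. In this closure, a word $w$ therefore carries a state $q$ exactly when the NFA can reach $q$ by reading $w$ with successful tests inserted. In particular, $w$ carries $A_j$, and likewise $B_j$, exactly when it passes $\pi_j$ in $M$. By~\eqref{eq:candidate}, \eqref{c:filter}, and~\eqref{c:step}, the tree $\gc(X_j)$ has the required form with
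\[
L=\{v\in\Sigma^*\mid c\#v\text{ passes }\pi_j\text{ in }M\text{ for all }c\in\Delta^*\}.
\]
It remains to show that $L$ compares $j$-cells. Let $z,z'$ be $j$-cells, $u\in\Sigma^*$, and $c\in\Delta^*$. In each of~\eqref{p:shape}--\eqref{p:compare}, the displayed $\#$ must match the first $\#$ of $c\#zuz'$.

\emph{Case 1: $c$ is not a $(j-1)$-cell.} If $c\notin\Cell_{j-1}$, the word passes by~\eqref{p:shape}. Otherwise $c$ contains a fault or an $i$-clash, by Lemma~\ref{lem:clean}(b). In the latter case $i\leq j-2$, since $c$ contains $\op{j-1}$ only once and no higher bracket. By Lemma~\ref{lem:marks}(a), some prefix of $c$ is marked in $M$, and the word passes by~\eqref{p:marked}.

\emph{Case 2: $c$ is a $(j-1)$-cell, with address $p$.} Then~\eqref{p:shape} does not apply, and by Lemma~\ref{lem:marks}(b) neither does~\eqref{p:marked}. Consider~\eqref{p:compare}. With its tests deleted, $\varphi_d$ is contained in $\op j\Lambda_j^*\Omega_j$. So its first copy must read exactly $z$, and its second copy exactly $z'$.

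To read $z$ by $\varphi_d$ is to select a $(j-1)$-cell $y$ of $z$ with payload $d$, and to test $A_{j-2}$ after each $(j-2)$-cell of $y$. By Lemma~\ref{lem:marks}(c), all these tests succeed exactly when every $(j-2)$-cell of $y$ also occurs in $c$. A row has exactly one cell with each address. So this means that the rows inside $y$ and $c$ are equal, that is, that $y$ has address $p$. The same holds for $z'$. Thus $c\#zuz'$ passes exactly when the $(j-1)$-cells with address $p$ in $z$ and in $z'$ have the same payload.

Every $p<m_{j-1}$ arises in Case 2. Hence $zuz'\in L$ if and only if the rows inside $z$ and $z'$ are equal, that is, if and only if $z$ and $z'$ have the same address.
\end{proof}

\subsection{Expressing acceptance}

The last constraint describes a game in which two players write a history. Eve chooses the letters $e_\mu$, and Adam writes the rows. Eve wins as soon as Adam makes a mistake. After an accepting configuration he cannot avoid one.

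For $s\in\Theta$, let $\Omega_h^{\neq s}$ consist of the letters of $\Omega_h$ whose first component is not $s$. Put $\Xi=\Sigma\setminus(O_h\cup\Omega_h)$. Let $\Bad$ be the sum of a fixed expression for the words that are not prefixes of words of $\Hist$, and of
\[
\sum_{i=1}^{n}O_h(\Xi^*\Omega_h)^{i-1}\,\Xi^*\,\Omega_h^{\neq x_i}\ \ +\ \ O_h(\Xi^*\Omega_h)^n(\Sigma\setminus O_h)^*\,\Omega_h^{\neq\square}.
\]
The displayed expression detects a position at which the first track of the first row differs from $\gamma_0$. The part $\Tt^{\mathrm{game}}$ has control names $\Play$ and $\Eve$, and the axioms
\begin{gather*}
\Play\sqcap Y\sqsubseteq W\quad(Y\in\{F,B_0,\dots,B_h\}),\\
\Play\sqcap\bigsqcap_{r\in\Sigma}\forall r.W\sqsubseteq W,\qquad\qquad\Eve\sqcap\forall e_\mu.W\sqsubseteq W\quad(\mu\in\{0,1\}).
\end{gather*}
With $G=\forall\Sigma^*.\Play\sqcap\forall\Hist.\Eve\sqcap\forall\Bad.W$, the last constraint of $\Gamma_x$ is
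\begin{equation}\label{c:final}
G\sqcap H_h\ \sqsubseteq^?\ W.
\end{equation}
Its right side has no variables, so it changes neither the ranks nor $\gc$.

\begin{lemma}\label{lem:game}
We have $(\varepsilon,W)\in\cl(\tr{G\sqcap H_h}_{\gc})$ if and only if $\gamma_0$ is winning.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:comparators}, Lemma~\ref{lem:marks} applies to $\tr{H_h}_{\gc}$, and ``marked'' will refer to this tree. Only $\Tt^{\mathrm{game}}$ affects the closure, and it adds only $W$. So the words that carry $W$ in the closure form the least set $\mathcal W\subseteq\Sigma^*$ such that
\begin{enumerate}
\item[(i)] $\mathcal W$ contains $\Bad$ and all marked words;
\item[(ii)] if $wr\in\mathcal W$ for all $r\in\Sigma$, then $w\in\mathcal W$;
\item[(iii)] if $w\in\Hist$ and $we_\mu\in\mathcal W$ for some $\mu$, then $w\in\mathcal W$.
\end{enumerate}

Suppose that $\gamma_0$ is losing. Call a history losing if all its configurations are losing, and let $\mathcal S$ be the set of prefixes of losing histories. Then $\varepsilon\in\mathcal S$. We show that $\Sigma^*\setminus\mathcal S$ satisfies (i)--(iii), which gives $\varepsilon\notin\mathcal W$.

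No word of $\mathcal S$ is in $\Bad$, and none is marked, by Lemma~\ref{lem:marks}(b). This gives (i). Every losing history $u$ extends to a losing history $ue_\mu\rho$, for each $\mu$. So every word of $\mathcal S$ has a one-letter extension in $\mathcal S$, which gives (ii). For (iii), let $w\in\mathcal S\cap\Hist$. If $w\neq\varepsilon$, then the part of $w$ after its last letter from $O_h$ is a clean word of $\Row_h$, hence a full $h$-row by Lemma~\ref{lem:clean}(b). In either case $w$ is itself a losing history, so both $we_0$ and $we_1$ are in $\mathcal S$.

For the converse, we show by induction on $t$ that every history that ends in a configuration of $\Win_t$ belongs to $\mathcal W$. Applied to the empty history, this completes the proof. For $t=0$ there is nothing to show. Let $u$ end in $\gamma\in\Win_{t+1}$, and choose $\mu$ such that all $\to_\mu$-successors of $\gamma$ are in $\Win_t$. By (iii), it suffices to show $ue_\mu\in\mathcal W$.

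Suppose not. Using (ii) repeatedly, we find an infinite word $y$ such that $ue_\mu y'\notin\mathcal W$ for every finite prefix $y'$ of $y$. By (i), all these words are unmarked prefixes of words of $\Hist$. In particular they are in $\Delta^*$. By Lemma~\ref{lem:marks}(a), none of them ends with a fault or a clash. Since $u$ is clean, all of them are clean.

By Lemma~\ref{lem:clean}(c), $y$ must then contain a letter of $O_h$. Let $\rho$ be the part of $y$ before the first such letter. It is a clean word of $\Row^\mu$. By Lemma~\ref{lem:clean}(b), it is an $h$-row, and its tracks satisfy $\gamma'\to_\mu\gamma''$. Moreover $\gamma'=\gamma$. If $u=\varepsilon$, this holds because no prefix of $e_\mu\rho$ is in $\Bad$. Otherwise it holds because there is no $h$-clash between the last row of $u$ and $\rho$. Thus $ue_\mu\rho$ is a history that ends in $\gamma''\in\Win_t$. By the induction hypothesis it belongs to $\mathcal W$, contrary to the choice of $y$.
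\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The TBox $\Tt_k$ is fixed and belongs to \flo. The system $\Gamma_x$ consists of~\eqref{c:filter}--\eqref{c:step} and~\eqref{c:final}, and has depth at most $k$. Its only ingredients that depend on $x$ are $\Fault$, $K_0$, the $n$ expressions $\Bit_p$, and $\Bad$. They can be written down in polynomial time.

For the constraints~\eqref{c:filter}--\eqref{c:step}, the condition of Lemma~\ref{lem:candidate} holds trivially, since $\tr{Q_\top}=\emptyset$. For~\eqref{c:final}, it holds exactly when the machine accepts $x$, by Lemma~\ref{lem:game}.
\end{proof}

\begin{theorem}\label{thm:hierarchy}
For every fixed $k\geq1$, solvability of systems of depth at most $k$ in \flreg and in \flbotreg with TBoxes is $(2k+1)$-\exptime-complete. Hardness holds for a fixed \flo TBox that depends only on $k$. Solvability of layered systems of unbounded depth, with the TBox in the input, is decidable but not elementary in both logics.
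\end{theorem}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower} with Lemma~\ref{lem:bot}. By the time hierarchy theorem, a problem that is $(2k+1)$-\exptime-hard for every $k$ is not elementary.
\end{proof}

\section{Reduction to a single matching problem}\label{sec:matching}

For $k=1$ we now turn $\Gamma_x$ into one matching problem with one variable.

\begin{theorem}\label{thm:main}
Matching with TBoxes is 3-\exptime-complete in \flreg and in \flbotreg. In both logics, hardness holds for \flo TBoxes and patterns with a single occurrence of a single variable, under either of the following further restrictions:
\begin{enumerate}
\item[(a)] the TBox is fixed, and the matching problem is the input;
\item[(b)] the matching problem is fixed, and the TBox is the input.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound is the case $k=1$ of Theorem~\ref{thm:hierarchy}. By Lemma~\ref{lem:bot}(b), it suffices to prove hardness for \flreg. Take $\Tt_1$ and $\Gamma_x$ from Section~\ref{sec:lower}, so that $h=2$. Put
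\[
\widehat M=\gc(X_1)\cup\gc(X_2),\qquad I_j=\Sigma^*\times\{A_j,B_j\}\quad(j=1,2).
\]
By Lemma~\ref{lem:candidate}, $\widehat M$ is the tree of a concept. By Lemma~\ref{lem:comparators}, $\gc(X_j)\subseteq I_j$.

\emph{One variable.} The constraints~\eqref{c:filter}--\eqref{c:step} now have no variables on the left. In each constraint whose right side contains $X_j$, replace $X_j$ by $X$, and add the conjunct $\forall\Sigma^*.(A_{3-j}\sqcap B_{3-j})$ on the left. This gives $s=n+3$ constraints $C_t\sqsubseteq^?\forall E_t.X$, for $1\leq t\leq s$. We number them so that $E_1=\Delta^*\#$ and $E_t=\varepsilon$ for $t\geq2$.

The new conjunct enlarges the closure of the left side by exactly $I_{3-j}$. Indeed, only $C_1$ contains a control name, namely $S_2$, and $\pi_2$ tests only $F$, $A_0$, and $B_0$. Since $I_1$ and $I_2$ are disjoint and equal to their own quotients,
\begin{equation}\label{eq:merge}
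\bigcap_{t=1}^{s}\ \bigcap_{w\in E_t}w^{-1}\cl(\tr{C_t})\ =\ \big(\gc(X_1)\cup I_2\big)\cap\big(\gc(X_2)\cup I_1\big)\ =\ \widehat M.
\end{equation}

\emph{One matching problem.} Take fresh concept names $\Root$ and $U$. Let $\Tt^*$ be $\Tt_1$ together with
\[
\Root\sqcap W\sqsubseteq U,\qquad U\sqsubseteq A_1\sqcap B_1\sqcap A_2\sqcap B_2\sqcap\bigsqcap_{r\in\Sigma}\forall r.U.
\]
This is a fixed \flo TBox, and the two new axioms do not affect the closures in~\eqref{eq:merge}. Put $C_0=\Root\sqcap G\sqcap H_0$ and $E_0=\Delta^*$. For $t>s$, put $C_t=C_s$ and $E_t=\varepsilon$. With two fresh role names $b,g\notin\Sigma$, define
\[
J=\Big(\bigsqcap_{t=0}^{s-1}\forall b^tg.C_t\Big)\sqcap\forall b^sb^*g.C_s,\qquad E=g\Delta^*+bg\Delta^*\#+bbb^*g.
\]
Thus $\tr J=\bigcup_{t\geq0}b^tg\tr{C_t}$, and the fixed expression $E$ denotes $\bigcup_{t\geq0}b^tgE_t$. The matching problem is
\begin{equation}\label{eq:matching}
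J\sqcap\forall g.U\ \equiv^?\ J\sqcap\forall E.X.
\end{equation}

The axioms of $\Tt^*$ do not mention $b$ or $g$, and each has a concept name as a conjunct of its left side. Hence, for trees $M_t$ that use only roles from $\Sigma$,
\[
\cl_{\Tt^*}\Big(\bigcup_{t\geq0}b^tg\,M_t\Big)=\bigcup_{t\geq0}b^tg\,\cl_{\Tt^*}(M_t),
\]
and the closures on the right again use only roles from $\Sigma$.

Let $M$ be the tree of a concept substituted for $X$. By Lemma~\ref{lem:trees}, the left side of~\eqref{eq:matching} is subsumed by the right side exactly when
\[
\Delta^*M\subseteq\cl_{\Tt^*}(\tr{C_0\sqcap U})\qquad\text{and}\qquad E_tM\subseteq\cl_{\Tt^*}(\tr{C_t})\ \text{ for all }t\geq1.
\]
By~\eqref{eq:merge}, the second condition says that $M\subseteq\widehat M$. It implies the first, because $\Delta^*\widehat M\subseteq I_1\cup I_2\subseteq\cl_{\Tt^*}(\tr U)$. For $M\subseteq\widehat M$, the opposite subsumption holds exactly when
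\begin{equation}\label{eq:back}
(\varepsilon,U)\in\cl_{\Tt^*}(\tr{C_0}\cup\Delta^*M).
\end{equation}
This condition is monotone in $M$. So~\eqref{eq:matching} is solvable if and only if~\eqref{eq:back} holds for $M=\widehat M$. We have
\[
\tr{C_0}\cup\Delta^*\widehat M=\{(\varepsilon,\Root)\}\cup\tr{G\sqcap H_2}_{\gc}.
\]
If the $\Tt_1$-closure of this tree contains $(\varepsilon,W)$, then its $\Tt^*$-closure contains $(\varepsilon,U)$. Otherwise the $\Tt_1$-closure is already closed under $\Tt^*$, and contains no $U$. By Lemma~\ref{lem:game}, the problem~\eqref{eq:matching} is solvable with respect to $\Tt^*$ exactly when the machine accepts $x$. This proves (a).

\emph{A fixed matching problem.} Take a fresh concept name $Z$, and consider
\begin{equation}\label{eq:fixed}
Z\sqcap\forall g.U\ \equiv^?\ Z\sqcap\forall E.X.
\end{equation}
Let $J_0,\dots,J_s$ be the conjuncts displayed in the definition of $J$. Apply the translation~\eqref{eq:compile} separately to each axiom $Z\sqsubseteq J_t$, using NFAs in which every transition lies on an accepting run. The resulting axioms belong to \flo. Adding them to $\Tt^*$ gives a TBox $\Tt_x$, computable in polynomial time. Call $Z$ and the names $Z_p$ \emph{new}. For every tree $M$ without new names,
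\[
\cl_{\Tt_x}(\{(\varepsilon,Z)\}\cup M)=\cl_{\Tt^*}(\tr J\cup M)\cup M_{\mathrm{new}},
\]
where $M_{\mathrm{new}}$ consists of $(\varepsilon,Z)$ and of the pairs $(w,Z_p)$ such that $p$ is reachable on $w$.

In $M_{\mathrm{new}}$, a name carried by a word beginning with $g$ stems from $J_0$, and a name carried by a word beginning with $bg$ stems from $J_1$. Both $g$ and $bg\#$ belong to $E$. If the tree of a matcher for~\eqref{eq:fixed} contained $(v,Y)$ with $Y$ new, then both $(gv,Y)$ and $(bg\#v,Y)$ would be in $M_{\mathrm{new}}$, which is impossible. For trees without new names, the displayed equation shows that~\eqref{eq:fixed} with respect to $\Tt_x$ imposes the same conditions as~\eqref{eq:matching} with respect to $\Tt^*$. So~\eqref{eq:fixed} is solvable with respect to $\Tt_x$ exactly when the machine accepts $x$. This proves (b).
\end{proof}

The theorem also tells us how large matchers have to be.

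\begin{corollary}\label{cor:size}
Every solvable \flreg matching problem with a TBox has a matcher whose trees are generated by Moore automata of doubly exponential size. Conversely, there is $\alpha>0$ such that, for infinitely many $n$, some solvable instance of size $n$ has no matcher of size at most $\exp_2(n^\alpha)$.
\end{corollary}

\begin{proof}
The first claim is the bound for rank $1$ in the proof of Theorem~\ref{thm:upper}.

Suppose that the second claim fails for every $\alpha>0$. By Lemma~\ref{lem:signature}, all sufficiently large instances can then be decided by trying the substitutions of size at most $\exp_2(n^\alpha)$ over the names in the input. Subsumption is in \exptime, so this takes time $\exp_3(n^\alpha+O(1))$. Every language in 3-\exptime reduces to matching in polynomial time. Choosing $\alpha$ small enough for its reduction, we could decide it in time $O(\exp_3(n))$. This contradicts the time hierarchy theorem.
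\end{proof}

\section{Conclusions}\label{sec:conclusions}

Matching with TBoxes is \exptime-complete in \flbot, and 3-\exptime-complete in \flreg and \flbotreg. For the latter two logics, the exponential-time bound for subsumption therefore cannot be extended to matching, by games or by any other method. More generally, each layer of dependencies between variables raises the complexity by exactly two exponentials. Without a TBox no such hierarchy arises in \flreg, since all of unification is then in \exptime~\cite{BK01}. Our results concern layered systems only, and do not cover systems with cyclic dependencies.

The lower bounds leave room for easier special cases. Our reduction uses several role names, a starred expression in front of the variable, and an axiom with a conjunction of value restrictions on its left side. It would be useful to know the complexity of matching when any one of these is excluded. For \flo, restricting the form of the TBox is known to lower the complexity of matching to \pspace~\cite{BFM18}.

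\appendix

\section{Proofs of Lemmas~\ref{lem:signature} and~\ref{lem:trees}}

\begin{proof}[Proof of Lemma~\ref{lem:signature}]
Call a name foreign if it occurs in neither $\Tt$ nor $\Gamma$. For a concept $K$, let $K^\circ$ be obtained by replacing foreign concept names by $\top$ and foreign role names by $\emptyset$. In \flo and \flbot, we instead replace the whole restriction $\forall r.K'$ by $\top$ when $r$ is foreign.

Given a model $\Ii$ of $\Tt$, let $\Ii^\circ$ interpret foreign concept names as the whole domain and foreign role names as the empty relation, and agree with $\Ii$ otherwise. Then $\Ii^\circ$ is a model of $\Tt$, and $K^{\Ii^\circ}=(K^\circ)^\Ii$ by induction on $K$. So $K_1\sqsubseteq_\Tt K_2$ implies $K_1^\circ\sqsubseteq_\Tt K_2^\circ$. The patterns of $\Gamma$ contain no foreign names. Hence, if $\sigma$ is a solution, so is $X\mapsto\sigma(X)^\circ$.
\end{proof}

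\begin{proof}[Proof of Lemma~\ref{lem:trees}]
A tree $M$ defines an interpretation $\Ii_M$ with domain $\Sigma^*$. A role name $r\in\Sigma$ relates each $w$ to $wr$, and a concept name holds at the words that carry it. By induction on a concept $K$, we have $w\in K^{\Ii_M}$ if and only if $w\tr K\subseteq M$. So $\Ii_M$ is a model of $\Tt$ exactly when $M$ is closed. If $C\sqsubseteq_\Tt D$, take $M=\cl(\tr C)$. Then $\varepsilon\in C^{\Ii_M}\subseteq D^{\Ii_M}$, which gives $\tr D\subseteq M$.

Conversely, assume $\tr D\subseteq\cl(\tr C)$. Let $\Ii$ be a model of $\Tt$, let $y\in C^\Ii$, and put
\[
M=\{(w,A)\in\Sigma^*\times N\mid y\in(\forall w.A)^\Ii\}.
\]
By induction on $K$, for all words $w$ we have $w\tr K\subseteq M$ if and only if $y\in(\forall w.K)^\Ii$. If $K_1\sqsubseteq K_2$ is an axiom, then $(\forall w.K_1)^\Ii\subseteq(\forall w.K_2)^\Ii$. Thus $M$ is closed. It contains $\tr C$, hence $\cl(\tr C)$, and hence $\tr D$. Therefore $y\in D^\Ii$.
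\end{proof}

\end{document}
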